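# The Price of Disjoint Blocks in Model-Free Change Point Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much speed the MMD-CUSUM test gives up by reading its data in disjoint blocks instead of overlapping windows. For independent pre-change samples and a common average run length (ARL), the average detection delay (ADD) is multiplied by a factor strictly greater than one. Our main result is that for the squared MMD, biased or unbiased, this factor is at most 2 for every kernel, distribution, reference dataset, block size and offset. In fact, no stopping rule is more than twice as fast as the block test against all the fast φ-mixing changes that the block test detects. For every block size, a suitable way of overlapping approaches the constant 2. The proof rests on a reverse form of Han's entropy inequality. For the unsquared MMD with an exact reference, the factor converges, for small offsets and long blocks, to a number between 3/2 and 1.603. Under dependent pre-change samples no bound is possible, even with arbitrarily small φ-mixing coefficients.

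**Index terms:** Change point detection, kernel method, overlapping windows, entropy inequalities

## I. INTRODUCTION

A change point detector watches a data stream and raises an alarm when its law appears to have changed. When no model is available, recent samples can be compared with a reference dataset through the maximum mean discrepancy (MMD) [3]. The MMD-CUSUM test subtracts an offset from these comparisons, accumulates them, and stops at a threshold.

The test exists in two versions. Chen, Tang and Gupta [2] recompute the MMD after every observation, on the last $r$ samples. Chen, Gupta, Sun and Shroff [1], who study the test for mixing processes, compute it once per disjoint block of $r$ samples. They make this switch to save computation, and describe its cost as a constant extra delay [1, Sec. VI-B].

At a common threshold, the two versions do have the same first-order delay. Their false alarm rates differ, however. We therefore ask: *at a common false alarm rate, how much slower is the block test, and how large can the loss be?*

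For a general block statistic the loss can be a factor of $r$. An example is the parity of $r$ fair bits, whose values on overlapping windows are independent. We show that positive semidefiniteness of the kernel reduces the worst case for the squared MMD from $r$ to exactly 2.

Section II gives background and Section III defines the tests. Section IV states the results, and Section V solves an example exactly. Sections VI and VII discuss consequences and limitations.

### A. Related works

The analyses in [1], [2], and that of the kernel CUSUM on disjoint pairs [4], bound the ARL from below and the ADD from above. One-sided bounds of this kind cannot rank two tests. Sliding windows also appear in the scan statistic of [5]. In offline testing, block averages [6] and sums over subdiagonals of the kernel matrix [7] are standard inexpensive MMD estimators. The flat design below is a sequential version of the latter.

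The closest comparison we know is that of Meketon and Schmeiser [8], who showed that overlapping reduces the asymptotic variance of the batch means variance estimator by a factor of 3/2. Variances govern a CUSUM test only when its pre-change drift tends to zero. Otherwise the ARL depends on exponential moments. There, Hoeffding's averaging argument [9] shows that overlapping does no harm, but does not limit its benefit.

We borrow three tools: the change-of-measure argument of Lai [10], a Gaussian convexity theorem of W.-K. Chen [11], and the clique inequality of Sah, Sawhney, Stoner and Zhao [12]. Our Proposition 7 is a short consequence of [11]. Its comparison between sizes $n$ and 2 also follows from Sidorenko's work [13], but we need consecutive sizes. Proposition 8 reverses Han's inequality [14]. It is also a lower-bound counterpart to Lacker's $O((j/r)^2)$ entropy bound for $j$ out of $r$ weakly interacting particles [15].

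### B. Contributions

We prove that disjoint blocks always cost a multiplicative factor, and we find its sharp universal bound for the squared MMD. For the unsquared MMD we bound the factor and identify its limit for small offsets and long blocks. We also show that no universal bound extends to the mixing pre-change processes of [1].

## II. BACKGROUND

### A. RKHS and MMD

Let $\mathsf X$ be a standard Borel space. Let $k$ be a measurable characteristic kernel with $k(x,x)\le\bar k$ and a separable reproducing kernel Hilbert space (RKHS) $\mathcal H$.

Fix a reference probability measure $\eta$. In practice $\eta$ is the empirical measure of the reference dataset, on which we condition. Put

$$\xi(x)=k(x,\cdot)-\int k(y,\cdot)\,\eta(dy),\qquad \kappa(x,y)=\langle\xi(x),\xi(y)\rangle .$$

Then $\mathrm{MMD}(\nu,\eta)=\|\int\xi\,d\nu\|$. For $r\ge2$, the unsquared, biased squared and unbiased squared estimators are

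$$f_R=\Big\|\frac1r\sum_{i=1}^r\xi(x_i)\Big\|,\qquad f_V=f_R^2,\qquad f_U=\binom r2^{-1}\sum_{i<j}\kappa(x_i,x_j).$$

The main statistic of [1] is $f_R$. The unbiased variant of [1, Sec. VI-A] is $f_U$, up to a constant that can be absorbed in the offset. The letter $f$ denotes any of the three.

### B. Mixing processes

Stationary always means strictly stationary. For such a process, $\phi(n)$ is the supremum of $|\mathbb P(F\mid E)-\mathbb P(F)|$ over $E\in\sigma(X_i:i\le0)$ of positive probability and $F\in\sigma(X_i:i\ge n)$. As in [1], the process is *fast φ-mixing* if $\sum_n\phi(n)<\infty$. Such processes are ergodic under every power of the shift. They include stationary uniformly ergodic Markov chains of any finite order.

## III. PROBLEM FORMULATION

### A. Online change point detection

We observe a stationary process $\mathbf X$ up to an unknown time $\tau$, and then an independent stationary process $\mathbf X'=(X_1',X_2',\dots)$. For a stopping time $T\ge1$, define

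$$\mathrm{ARL}[T]=\mathbb E_\infty T,\qquad \mathrm{ADD}[T]=\sup_{\tau\ge0}\mathbb E_\tau[T-\tau\mid T>\tau].$$

For the CUSUM tests below, taking $\tau=0$ as in [1] gives the same first-order delay.

The following assumption is in force except in Theorem 6.

**Assumption 1.** The pre-change samples are i.i.d. with law $\mu$. Neither $\mu$ nor $\eta$ is a point mass. The offset satisfies $\mathbb E f<\Delta<\operatorname{ess\,sup}f$ under $\mu^{\otimes r}$.

The offset condition says that the pre-change drift is negative and that false alarms are possible.

Let $\mathcal Q$ be the class of fast φ-mixing processes $\mathbf X'$ for which $(X'_1,\dots,X'_r)$ is exchangeable and the drift

$$m=\mathbb E f(X_1',\dots,X_r')-\Delta$$

is positive. It contains every i.i.d. alternative with positive drift.

### B. MMD-CUSUM tests

Let $W_i$ denote the $r$ observations ending at time $i$. With its threshold rescaled by $r$ and no burn-in period, the block test of [1] is

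$$T_0(b)=\inf\Big\{rt:\ \max_{1\le n\le t}\sum_{j=n}^t r\big(f(W_{jr})-\Delta\big)>b\Big\}.$$

A *design* is a bounded measurable $g:\mathsf X^r\to\mathbb R$ whose average over all permutations of its arguments is $f$. Its overlapping test is

$$T_g(b)=\inf\Big\{t\ge r:\ \max_{r\le n\le t}\sum_{i=n}^t\big(g(W_i)-\Delta\big)>b\Big\}.$$

The choice $g=f$ is the sliding window of [2]. For $f=f_U$, the designs are exactly the bounded estimators on $r$ i.i.d. samples that are unbiased for $\mathrm{MMD}^2(\nu,\eta)$ for all $\nu$ [16]. One of them is

$$g_{\rm flat}(x_1,\dots,x_r)=\frac1{r-1}\sum_{l<r}\kappa(x_l,x_r).$$

Write $Y_i=g(W_{i+r-1})-\Delta$, $S_n=Y_1+\dots+Y_n$ and $B=\sup|g-\Delta|$. Under the pre-change law, put

$$\Lambda_g(\theta)=\lim_{n\to\infty}\frac1n\log\mathbb Ee^{\theta S_n}.$$

The $Y_i$ are $(r-1)$-dependent, so $\log\mathbb Ee^{\theta S_n}$ is additive in $n$ up to an error $2(r-1)B|\theta|$. Hence the limit exists, and it is convex. Hölder's inequality gives $\Lambda_g(\theta)\le r^{-1}\log\mathbb Ee^{\theta rY_1}$, which is negative for small $\theta>0$. Define

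$$\theta_g=\sup\{\theta:\Lambda_g(\theta)\le0\},\qquad \theta_0=\sup\{\theta:\mathbb Ee^{\theta r(f-\Delta)}\le1\}.$$

By convexity, $\Lambda_g<0$ on $(0,\theta_g)$. By Assumption 1, $0<\theta_0<\infty$ and $\mathbb Ee^{\theta_0r(f-\Delta)}=1$.

**Lemma 1.** *Let $(T,\theta_*)$ be $(T_0,\theta_0)$ or $(T_g,\theta_g)$, and let $\mathbf X'\in\mathcal Q$. As $b\to\infty$,*

$$b^{-1}\log\mathrm{ARL}[T(b)]\to\theta_*,\qquad b^{-1}\mathrm{ADD}[T(b)]\to1/m .$$

**Proof.** The arguments are standard.

*Lower bound on the ARL.* For $0<\theta<\theta_g$, the sum $C=\sum_n\mathbb Ee^{\theta S_n}$ is finite. A union bound gives $\mathbb P_\infty(T_g\le t)\le tCe^{-\theta b}$, so $\mathrm{ARL}\ge\frac12\lfloor e^{\theta b}/(2C)\rfloor$. The same argument applies to $T_0$.

*Upper bound on the ARL.* Let $V_j$ be bounded and i.i.d., with negative mean and $\mathbb Ee^{\theta'V_1}=1$ for some $\theta'>0$. Tilting by $e^{\theta'V_j}$ gives a mean $m'>0$. Put $n=\lceil(1+\epsilon)b/m'\rceil$. For large $b$, the event $b<\sum_{j\le n}V_j\le(1+2\epsilon)b$ has tilted probability at least $1/2$. Its original probability is thus at least $\frac12e^{-\theta'(1+2\epsilon)b}$. By independent trials, the CUSUM of the $V_j$ stops within $2ne^{\theta'(1+2\epsilon)b}$ steps on average. This settles $T_0$.

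For $T_g$ with $\theta_g<\infty$, take $\theta>\theta_g$. Choose $\ell$ with $\mathbb Ee^{\theta(S_\ell-(r-1)B)}>1$. Split the $Y_i$ into runs of length $\ell$ separated by gaps of length $r-1$, and let $V_j$ be the $j$th run sum minus $(r-1)B$. These variables are as above, with $\theta'<\theta$. A sum of consecutive $V_j$ is at most the sum of the $Y_i$ over the interval they span. The upper bound follows.

*Delay.* Let $Y_i'$ and $S_n'$ be computed from $\mathbf X'$ alone. Exchangeability gives $\mathbb EY'_i=m$. Summability of $\phi$ shows that

$$R_n=\sum_{j>n}\mathbb E[Y_j'-m\mid X_1',\dots,X'_{n+r-1}]$$

is uniformly bounded, and $S_n'-nm+R_n$ is a martingale. Let $N$ be the first $n$ with $S_n'>b$. Optional stopping at $N\wedge n$ gives $m\,\mathbb EN\le b+O(1)$. The event $\{T_g>\tau\}$ is independent of $N$, and on it $T_g-\tau\le N+r$. Hence

$$\mathrm{ADD}\le b/m+O(1).\tag{1}$$

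For $\tau=0$, the ergodic theorem gives $T_g/b\to1/m$ almost surely, and Fatou's lemma gives the matching lower bound. For $T_0$, use the complete post-change blocks, whose increments have mean $rm$. This part of the proof does not use the pre-change law. ∎

Calibrate each test to $\mathrm{ARL}\ge A$ by taking $b=1+\inf\{b'\ge0:\mathrm{ARL}[T(b')]\ge A\}$. Lemma 1 gives

$$\mathrm{ADD}=\Big(\frac1{\theta_*m}+o(1)\Big)\log A.\tag{2}$$

So the ratio of the block delay to the overlapping delay tends to the *gain*

$$G_g=\theta_g/\theta_0 .$$

The gain is the same for every alternative in $\mathcal Q$.

## IV. MAIN RESULTS

We first show that disjoint blocks always lose at first order.

**Theorem 2.** *For $f\in\{f_R,f_V,f_U\}$, the sliding window has $G_f>1$.*

**Proof.** Appendix C. ∎

The extra delay of the block test is therefore of order $\log A$.

Before bounding the loss, we outline the method. The function $q=e^{\theta_0r(f-\Delta)}$ is a symmetric probability density with respect to $\mu^{\otimes r}$. We construct a Markov chain in which *every* window has density $q$, and use it as the post-change process. Let $K_j$ be the relative entropy of $j$ consecutive samples of this chain with respect to $\mu^{\otimes j}$. The block test gathers evidence at rate $K_r/r$, while no test can exceed the rate $K_r-K_{r-1}$. We show that the second rate is at most twice the first.

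**Theorem 3.** *Let $f\in\{f_U,f_V\}$. There is a uniformly ergodic Markov chain $\mathbf X^*\in\mathcal Q$ of order $r-1$, with drift $m$, against which*

$$\inf_{T:\ \mathrm{ARL}[T]\ge A}\mathrm{ADD}[T]\ \ge\ (1-o(1))\,\frac{\log A}{2\theta_0m}.$$

*The infimum is over all stopping times. Consequently, every design satisfies*

$$G_g\le2 .$$

**Proof.** Appendix D. ∎

Since $G_g$ does not depend on the alternative, the last bound applies in particular to every i.i.d. change with positive drift. The next theorem shows that 2 cannot be lowered for any block size.

**Theorem 4.** *Let $f=f_U$, and let $\theta_0^{(n)}$ be the block exponent for block size $n$ at the same offset.*

1. *We have $\theta_0^{(2r-1)}\le\theta_{\rm flat}\le2\theta_0^{(r)}$.*
2. *If $\eta=\mu$, then as $\Delta\downarrow0$,*
$$G_{\rm flat}\to2,\qquad G_f\to\frac{3r}{2r-1}.$$

**Proof.** Appendix E. ∎

The last limit recovers the constant 3/2 of [8] for large $r$.

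The unsquared statistic is not a sum over pairs, and requires other arguments.

**Theorem 5.** *Let $f=f_R$.*

1. *Every design satisfies $G_g\le r$. Moreover, displaying the offset as an argument,*
$$\theta_g(\Delta)\le\theta_0\big(\Delta+\sqrt{\bar k/r}\big).$$
2. *If $\eta=\mu$, the following double limit exists and satisfies*
$$\frac32\le\lim_{r\to\infty}\ \lim_{\Delta\downarrow\mathbb Ef}G_f\le\frac{2\pi-4}{3\pi-8}\approx1.6025 .$$
*The upper bound is attained when $\mu$ is supported on two points.*

**Proof.** Appendix F. ∎

By part 1 and (2), the block test with its offset raised by $\sqrt{\bar k/r}$ has at most twice the first-order delay of any design, provided $m\ge2\sqrt{\bar k/r}$. Part 2 shows that long blocks do not remove the loss when the offset is kept small, as [1] recommends.

We now allow dependence before the change.

**Theorem 6.** *Let $f\in\{f_R,f_V,f_U\}$ and $r\ge2$.*

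1. *For every stationary pre-change process, every $b>0$ and every $t$,*
$$\mathbb P_\infty(T_f(b)\le t)\le r\,\mathbb P_\infty(T_0(b)\le t).$$
2. *Let $k$ be translation invariant on $\mathbb R$, and let $\epsilon>0$. There are a stationary pre-change process with marginal $\eta$, $\phi(1)\le\epsilon$ and $\phi(2)=0$, and an offset with $\mathbb Ef<\Delta<\operatorname{ess\,sup}f$, such that the following holds for every $\mathbf X'\in\mathcal Q$. At a fixed threshold, $T_f$ has infinite ARL and finite ADD. In contrast, $\mathrm{ARL}[T_0]\ge A$ forces $\mathrm{ADD}[T_0]=\Omega(\log A)$.*

**Proof.** Appendix G. ∎

Thus overlapping never worsens the exponential rate of false alarms, and under weak dependence its benefit can be unbounded.

We close with the inequalities behind Theorem 3. Call a function *attractive* if it has the form

$$H(x,y)=H_0(x,y)+u(x)+u(y),$$

where $H_0$ and $u$ are bounded and measurable and $H_0$ is a positive semidefinite kernel. Put

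$$Z_n=\int\exp\Big(\sum_{1\le i<j\le n}H(x_i,x_j)\Big)\,d\mu^{\otimes n}.$$

**Proposition 7.** *For attractive $H$, the sequence $\binom n2^{-1}\log Z_n$ is nondecreasing in $n\ge2$.*

**Proposition 8 (reverse Han inequality).** *Let $H$ be attractive, and let $Q$ have density $Z_r^{-1}\exp\big(\sum_{i<j}H(x_i,x_j)\big)$ with respect to $\mu^{\otimes r}$. Let $Q_j$ be its marginal on $j$ coordinates, and put $K_j=\mathrm{KL}(Q_j\,\|\,\mu^{\otimes j})$. Then*

$$K_j\ge\frac{j(j-1)}{r(r-1)}K_r\qquad(1\le j\le r).$$

*In particular, $K_r-K_{r-1}\le2K_r/r$.*

**Proof of Propositions 7 and 8.** Appendix B. ∎

Han's inequality gives the opposite bound $K_r-K_{r-1}\ge K_r/r$ for every exchangeable law. Proposition 8 requires no smallness of $H$, which is why Theorem 3 holds at every offset.

## V. AN EXACTLY SOLVABLE EXAMPLE

Let $r=2$, and let $\mu=\eta$ be uniform on two points. Then $\xi$ takes two opposite values. For any kernel, each of the three statistics is an increasing affine function of $\mathbf 1\{x_1=x_2\}$, so we may take $f$ to be this indicator.

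The variables $\mathbf 1\{X_i=X_{i+1}\}$ are independent fair bits. Hence

$$\Lambda_f(\theta)=\log\frac{1+e^\theta}2-\theta\Delta,$$

and $\theta_0$ solves $\Lambda_f(2\theta_0)=0$. Therefore $G_f=2$ for every $\Delta\in(1/2,1)$.

For instance, $\Delta=\log2/\log3$ gives $\theta_f=\log3$. If the post-change samples are i.i.d. with probabilities $0.9$ and $0.1$, then $m=0.82-\Delta$. The first-order delay is about $4.81\log A$ with overlapping windows and $9.63\log A$ with disjoint blocks.

## VI. DISCUSSION

### A. Computational cost

With $h$ reference points, the block test uses $O(r+h)$ kernel evaluations per sample. The sliding and flat designs have the same order of cost when updated recursively, as in [5]. One stores $\int k(X_i,y)\,\eta(dy)$ for the current window and updates only the pairs that enter or leave it. The gains above therefore require no increase in the order of computation.

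### B. Scope of Theorem 3

A rule tailored to one known alternative can be far more than twice as fast as the block test. Theorem 3 excludes such an improvement *uniformly* over $\mathcal Q$.

The chain $\mathbf X^*$ may have marginal $\mu$, in which case the block test detects it through its dependence. The conclusion $G_g\le2$ nevertheless holds for ordinary changes of marginal, by (2).

## VII. CONCLUSION

With independent pre-change samples, disjoint blocks multiply the first-order delay of the squared MMD-CUSUM test by a factor in $(1,2]$. Over all designs, the bound 2 is sharp for every block size. With fast φ-mixing pre-change samples, the factor can be infinite.

Two questions are not settled here. For the unsquared statistic at a common offset, we have not proved a bound independent of $r$. For the unbiased statistic with the plain sliding window and $r\ge3$, we have only shown that the worst-case gain lies in $[3r/(2r-1),2]$.

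## APPENDIX

### A. Auxiliary facts

**Lemma 9 (Gibbs variational principle).** *For bounded $F$ and probability measures $P,Q$, we have $\log\mathbb E_Pe^F\ge\mathbb E_QF-\mathrm{KL}(Q\|P)$. Equality holds when $dQ\propto e^FdP$.*

**Lemma 10 ([11, Theorem 1]).** *Let $\gamma$ be a standard Gaussian vector in $\mathbb R^N$. Let $F$ be convex, with $\mathbb Ee^{\lambda F(\gamma)}<\infty$ for all $\lambda>0$. Then $\lambda\mapsto\lambda^{-1}\log\mathbb Ee^{\lambda F(\gamma)}$ is convex on $(0,\infty)$.*

**Lemma 11 ([12, Theorem 1.14], regular case).** *Let $w\ge0$ be a bounded measurable positive semidefinite kernel, and let the $X_i$ be i.i.d. For a $d$-regular simple graph on $n$ vertices with edge set $\mathcal E$,*

$$\mathbb E\prod_{ij\in\mathcal E}w(X_i,X_j)\le\Big(\mathbb E\prod_{1\le i<j\le d+1}w(X_i,X_j)\Big)^{n/(d+1)}.$$

**Lemma 12.** *Suppose $\sigma_g^2=\lim_n\operatorname{Var}(S_n)/n$ is positive. Then $G_g\to r\operatorname{Var}(f)/\sigma_g^2$ as $\Delta\downarrow\mathbb Ef$.*

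**Proof.** Put $\delta=\Delta-\mathbb Ef$. The function $\Psi(\theta)=\Lambda_g(\theta)+\theta\delta$ does not depend on $\Delta$.

Split the centered increments into runs of length $\ell\ge r$ and gaps of length $r-1$. The run sums are i.i.d., and so are the gap sums. Their log moment generating functions, divided by $\ell+r-1$, satisfy

$$\Psi_1(\theta)=\tfrac12v_\ell\theta^2+o(\theta^2),\qquad\Psi_2(\theta)=\tfrac12v'_\ell\theta^2+o(\theta^2),$$

where $v_\ell\to\sigma_g^2$ and $v'_\ell\to0$ as $\ell\to\infty$. Hölder's inequality with conjugate exponents $p,p'$ gives

$$p\Psi_1(\theta/p)-\frac p{p'}\Psi_2(-p'\theta/p)\le\Psi(\theta)\le\frac{\Psi_1(p\theta)}p+\frac{\Psi_2(p'\theta)}{p'}.$$

Divide by $\theta^2$ and let $\theta\downarrow0$, then $\ell\to\infty$, then $p\downarrow1$. This yields $\Psi(\theta)\sim\sigma_g^2\theta^2/2$.

The ratio $\Psi(\theta)/\theta$ is nondecreasing and, for small $\delta$, equals $\delta$ at $\theta_g$. Thus $\theta_g\sim2\delta/\sigma_g^2$. A Taylor expansion likewise gives $\theta_0\sim2\delta/(r\operatorname{Var}f)$. ∎

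### B. Proof of Propositions 7 and 8

First suppose that $u=0$ and that $\mu$ has finite support. Let $(\Gamma_x)$ be a centered Gaussian vector with covariance $H$, written as a linear function of a standard Gaussian vector $\gamma$. Put

$$M=\sum_x\mu(x)\,e^{\Gamma_x-H(x,x)/2}.$$

Expanding the $n$th power gives the usual moment formula for Gaussian multiplicative chaos:

$$\mathbb EM^n=\int\exp\Big(\frac12\sum_{i,j}H(x_i,x_j)-\frac12\sum_iH(x_i,x_i)\Big)d\mu^{\otimes n}=Z_n .$$

The function $\log M$ is convex and Lipschitz in $\gamma$. By Lemma 10, $e(\lambda)=\lambda^{-1}\log\mathbb EM^\lambda$ is convex. Since $e(1)=0$, the chord slope

$$\frac{e(n)-e(1)}{n-1}=\frac{\log Z_n}{n(n-1)}$$

is nondecreasing in $n$.

For general $\mu$, apply this to the empirical measure of $N$ independent samples. Its partition function is a bounded V-statistic, which converges almost surely to $Z_n$ as $N\to\infty$.

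For general $u$, apply the result to the positive semidefinite kernel

$$H_0(x,y)+\Big(a+\frac{u(x)}a\Big)\Big(a+\frac{u(y)}a\Big)=H(x,y)+a^2+\frac{u(x)u(y)}{a^2}.$$

The constant $a^2$ shifts every $\binom n2^{-1}\log Z_n$ equally. The last term tends to zero uniformly as $a\to\infty$. This proves Proposition 7.

For Proposition 8, the case $j=1$ is trivial. Let $\rho=\mathbb E_QH(X_1,X_2)$. Exchangeability gives $K_r=\binom r2\rho-\log Z_r$. For $j\ge2$, Lemma 9 and Proposition 7 give

$$K_j\ge\binom j2\rho-\log Z_j\ge\binom j2\Big(\rho-\binom r2^{-1}\log Z_r\Big)=\frac{j(j-1)}{r(r-1)}K_r .\qquad∎$$

### C. Proof of Theorem 2

*Step 1: $f$ is not almost surely a sum of functions of single coordinates.* The map $\xi$ is injective because $k$ is characteristic. Since $\mu$ is not a point mass, $\xi(X_1)$ has a nonzero covariance operator.

Centering in each of the first two variables annihilates any additive function. It sends $f_U$ and $f_V$ to positive multiples of $\langle\xi(x_1)-\mathbb E\xi,\ \xi(x_2)-\mathbb E\xi\rangle$. The second moment of this function is the squared Hilbert–Schmidt norm of the covariance operator, which is positive.

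Suppose $f_R$ is additive. Then $\|v_1+\dots+v_r\|=\sum_iu(v_i)$ almost surely for $v_i=\xi(X_i)$, where $u(v)$ equals $\mathbb E\|v+v_2+\dots+v_r\|$ up to a constant. As $u$ is continuous, the identity holds whenever all $v_i$ lie in the support of $\xi(X_1)$. Taking them equal gives $u(v)=\|v\|$ there. Equality in the triangle inequality then places the support on a ray from the origin.

Hence $\xi(x)=c\,\xi(y)$ for some $x\ne y$ and $0\le c<1$. Since $k$ is characteristic, $\delta_x=c\delta_y+(1-c)\eta$. This forces $c=0$ and $\eta=\delta_x$, contrary to Assumption 1.

*Step 2: $\Lambda_f(\theta_0)<0$.* Let $Q$ have density $q=e^{\theta_0r(f-\Delta)}$. It is exchangeable and, by Step 1, is not a product measure. Therefore $Q\ne Q_1\otimes Q_{r-1}$, since otherwise each coordinate would be independent of the rest.

For $0\le j<r$, the function $L_j=\prod_{t=1}^nq(W_{tr+j})$ is the density of a probability measure $P_j$. Hölder's inequality gives

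$$\mathbb Ee^{\theta_0S_{nr}}=\mathbb E\prod_{j=0}^{r-1}L_j^{1/r}\le\big(\mathbb E\sqrt{L_0L_1}\big)^{2/r}.$$

The blocks $W_{tr}$ with even $t\le n$ are i.i.d. with law $Q$ under $P_0$. Under $P_1$ they are i.i.d. with law $Q_1\otimes Q_{r-1}$. Choose a set to which these two laws give different probabilities. Hoeffding's inequality for its empirical frequency gives $c>0$ and events $E_n$ with $P_0(E_n^c)\le e^{-cn}$ and $P_1(E_n)\le e^{-cn}$ for large $n$. By Cauchy–Schwarz,

$$\mathbb E\sqrt{L_0L_1}\le\sqrt{P_0(E_n^c)}+\sqrt{P_1(E_n)}\le2e^{-cn/2}.$$

Thus $\Lambda_f(\theta_0)<0$, and continuity gives $\theta_f>\theta_0$. ∎

### D. Proof of Theorem 3

*Step 1: the entropy bound.* The density $q=e^{\theta_0r(f-\Delta)}$ has the form required by Proposition 8. For $f_U$, take $H=2\theta_0\kappa/(r-1)$. For $f_V$, take $H_0=2\theta_0\kappa/r$ and $u(x)=\theta_0\kappa(x,x)/(r(r-1))$.

Put $m=\mathbb E_Qf-\Delta$. Then $K_r=\mathbb E_Q\log q=r\theta_0m$, which is positive because $q$ is not constant. Proposition 8 gives

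$$K_r-K_{r-1}\le J:=2\theta_0m.\tag{3}$$

*Step 2: the chain.* Let $q_{r-1}$ be the density of $Q_{r-1}$. Start $\mathbf X^*$ from $Q_{r-1}$, and draw each further sample with $\mu$-density

$$p(x_r\mid x_1,\dots,x_{r-1})=\frac{q(x_1,\dots,x_r)}{q_{r-1}(x_1,\dots,x_{r-1})}.$$

Under $Q$, the first $r-1$ and last $r-1$ coordinates have the same law. So the chain is stationary, and every window has law $Q$.

The density $p$ is bounded below by some $c>0$. After $r-1$ steps from any state, the law of the state therefore dominates $c^{r-1}\mu^{\otimes(r-1)}$. Hence the chain is uniformly ergodic, and it lies in $\mathcal Q$ with drift $m$.

Let $\mathcal L_n$ be the log-likelihood ratio of its first $n$ samples with respect to $\mu^{\otimes n}$. By the ergodic theorem,

$$\mathcal L_n/n\to\mathbb E_Q\log p=K_r-K_{r-1}\le J\quad\text{almost surely}.$$

*Step 3: change of measure, following [10].* Fix $\epsilon\in(0,1)$ and put $n=\lfloor(1-\epsilon)\log A/(J+\epsilon)\rfloor$, with $A$ large. Suppose $\mathrm{ARL}[T]\ge A$. There is a $\tau\in\{0,n,2n,\dots\}$ with $\mathbb P_\infty(T>\tau)>0$ and

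$$\mathbb P_\infty(T\le\tau+n\mid T>\tau)\le2n/A .$$

Otherwise $\mathbb P_\infty(T>jn)\le(1-2n/A)^j$ for all $j$, which would give $\mathbb E_\infty T\le A/2$.

The event $\{T>\tau\}$ has the same probability under $\mathbb P_\tau$ and $\mathbb P_\infty$, and is independent of the later samples under both. Splitting according to the likelihood ratio of the next $n$ samples gives

$$\mathbb P_\tau(T\le\tau+n\mid T>\tau)\le\frac{2n}Ae^{n(J+\epsilon)}+\mathbb P\big(\mathcal L_n>n(J+\epsilon)\big).$$

The first term is at most $2nA^{-\epsilon}$, and the second tends to zero. Neither depends on $T$. Hence $\mathrm{ADD}[T]\ge(1-o(1))n$ uniformly in $T$. Letting $\epsilon\downarrow0$ proves the first assertion.

Apply this to the calibrated test $T_g$. By (2), $1/(\theta_gm)\ge1/(2\theta_0m)$, so $G_g\le2$. ∎

### E. Proof of Theorem 4

*Part 1.* The upper bound is Theorem 3. For the lower bound, place $1,\dots,n$ on a cycle and join distinct points at cyclic distance less than $r$. For large $n$ this graph is $(2r-2)$-regular. For the flat design,

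$$S_n+n\Delta=\frac1{r-1}\sum_{ij\in\mathcal E}\kappa(X_i,X_j)+O(1),$$

with an error bounded uniformly in $n$ and the samples.

For $\theta>0$, the kernel $w=e^{\theta\kappa/(r-1)}$ is positive semidefinite by the Schur product theorem. Since $\binom{2r-1}2=(2r-1)(r-1)$, Lemma 11 gives

$$\Lambda_{\rm flat}(\theta)\le\frac1{2r-1}\log\mathbb E\exp\big(\theta(2r-1)(f_U^{(2r-1)}-\Delta)\big),$$

where $f_U^{(2r-1)}$ is the statistic on $2r-1$ samples. Thus $\theta_{\rm flat}\ge\theta_0^{(2r-1)}$.

*Part 2.* When $\eta=\mu$, the variables $\kappa(X_i,X_j)$, $i<j$, are centered and uncorrelated, with a common variance $s^2>0$. So $r\operatorname{Var}f=2s^2/(r-1)$.

Away from the endpoints of $S_n$, a pair at lag $l<r$ has weight $1/(r-1)$ in the flat design and $(r-l)/\binom r2$ in the sliding design. Summing the squared weights gives

$$\sigma^2_{\rm flat}=\frac{s^2}{r-1},\qquad\sigma_f^2=\frac{2(2r-1)s^2}{3r(r-1)}.$$

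Lemma 12 gives both limits. ∎

### F. Proof of Theorem 5

*Part 1.* The proof of Theorem 3 uses the form of $f$ only to obtain (3). Replacing (3) by the trivial bound $K_r-K_{r-1}\le K_r=r\theta_0m$ gives $G_g\le r$.

Next, fix $0<\theta<\theta_g(\Delta)$, and let $\nu$ have a bounded density with respect to $\mu$. Apply Lemma 9 to $\theta S_n$ with i.i.d. samples from $\nu$, and let $n\to\infty$. Since $\mathbb E_\nu g=\mathbb E_\nu f_R\ge\|\int\xi\,d\nu\|$ and $\Lambda_g(\theta)\le0$,

$$\theta\Big(\Big\|\int\xi\,d\nu\Big\|-\Delta\Big)\le\mathrm{KL}(\nu\|\mu).\tag{4}$$

Let $d\tilde Q\propto e^{\theta rf_R}d\mu^{\otimes r}$, and let $\nu_i$ be the conditional law of $X_i$ given $X_1,\dots,X_{i-1}$ under $\tilde Q$. The vectors $\xi(X_i)-\int\xi\,d\nu_i$ are martingale differences with second moments at most $\bar k$. By (4) and the chain rule for relative entropy,

$$\theta r\,\mathbb E_{\tilde Q}f_R\le\theta\sqrt{r\bar k}+\theta\sum_{i=1}^r\mathbb E_{\tilde Q}\Big\|\int\xi\,d\nu_i\Big\|\le\theta\sqrt{r\bar k}+\theta r\Delta+\mathrm{KL}(\tilde Q\|\mu^{\otimes r}).$$

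The equality case of Lemma 9 now gives $\mathbb E\exp\big(\theta r(f_R-\Delta-\sqrt{\bar k/r})\big)\le1$, as required.

*Part 2.* Let $\Gamma,\Gamma'$ be independent centered Gaussian vectors in $\mathcal H$ with the covariance of $\xi(X_1)$. Put

$$c(\rho)=\operatorname{Cov}\big(\|\Gamma\|,\ \|\rho\Gamma+\sqrt{1-\rho^2}\,\Gamma'\|\big).$$

Suppose $l/r\to1-\rho$. The Hilbert space central limit theorem, applied to the shared and unshared parts of two windows, gives

$$r\operatorname{Cov}\big(f(W_r),f(W_{r+l})\big)\to c(\rho).$$

The moments converge because $\sqrt r f$ has bounded fourth moments. These scaled covariances are also uniformly bounded. Summing over $|l|<r$ gives $\sigma_f^2\to2\int_0^1c$, while $r\operatorname{Var}f\to c(1)>0$.

To study $c$, use coordinates in an eigenbasis of the covariance. For an i.i.d. standard Gaussian sequence $\omega$,

$$\|v\|=\sqrt{\pi/2}\ \mathbb E_\omega\Big|\sum_i\omega_iv_i\Big|.$$

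Take two independent such sequences $\omega,\omega'$. Conditionally on them, the forms $\sum_i\omega_i\Gamma_i$ and $\sum_i\omega_i'\Gamma_i$ are jointly Gaussian. Denote their standard deviations by $s,s'$ and their correlation by $t$.

The absolute values of two standard normal variables with correlation $x$ have covariance

$$\chi(x)=\frac2\pi\big(\sqrt{1-x^2}+x\arcsin x-1\big)=\sum_{j\ge1}a_jx^{2j}.$$

Each $a_j$ is positive, because $\chi''(x)=\frac2\pi(1-x^2)^{-1/2}$. By Fubini's theorem,

$$c(\rho)=\frac\pi2\,\mathbb E[ss'\chi(\rho t)]=\sum_{j\ge1}a_j\beta_j\rho^{2j},\qquad\beta_j=\frac\pi2\,\mathbb E[ss't^{2j}].$$

In particular $\int_0^1c>0$. By Lemma 12, the double limit equals $c(1)/(2\int_0^1c)$.

Its reciprocal is the average of $2/(2j+1)$ with weights $a_j\beta_j$, which is at most $2/3$. Both $\beta_j$ and $2/(2j+1)$ are nonincreasing. By Chebyshev's sum inequality, this average is at least the average with weights $a_j$, namely

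$$\frac{2\int_0^1\chi}{\chi(1)}=\frac{3\pi-8}{2\pi-4}.$$

If $\mu$ is supported on two points, the covariance has rank one. Then $|t|=1$, and equality holds. ∎

### G. Proof of Theorem 6

*Part 1.* Suppose a sum of consecutive increments $f(W_i)-\Delta$ exceeds $b$. Its terms in some residue class modulo $r$ then sum to more than $b/r$. So one of the $r$ block tests started at times $1,\dots,r$ has also stopped. Stationarity and a union bound finish the proof.

*Part 2.* Let $\zeta_t$ be i.i.d., equal to $+1$ and $-1$ with probability $p$ each, and to $0$ otherwise. Independently, let $V_t$ be i.i.d. uniform on $\{1,\dots,r\}$. Define

$$X_t=\begin{cases}0&\text{if }\zeta_t=\zeta_{t-1}\text{ and }V_t\le V_{t-1},\\ \zeta_t&\text{otherwise.}\end{cases}$$

This process is stationary and 1-dependent, so $\phi(2)=0$. The sequence $(\zeta_1,X_2,X_3,\dots)$ is independent of the past. Given the past, it differs from $(X_1,X_2,\dots)$ with probability at most $p$. Hence $\phi(1)\le2p$.

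Let $\eta$ be the marginal law. By symmetry, $\|\xi(1)\|=\|\xi(-1)\|$. As $p\to0$, this norm has a positive limit while $\xi(0)\to0$. Fix $p\le\epsilon/2$ small enough that $\|\xi(0)\|<\|\xi(1)\|$.

Since $\xi(1)\ne\xi(-1)$, the maximum $f^*$ of $f$ on $\{-1,0,1\}^r$ is attained only at the two constant nonzero windows. Let $f^{**}<f^*$ be the next largest value, and choose

$$\tfrac12(f^*+f^{**})<\Delta<f^* .$$

Along a run of equal nonzero values of $X_t$, the $V_t$ increase strictly. Such a run has length at most $r$, so two consecutive windows cannot both attain $f^*$. Any two consecutive sliding increments therefore have negative sum.

It follows that $\mathbb Ef<\Delta$, and that the sliding statistic never exceeds $f^*-\Delta$ before the change. With this threshold, $T_f$ has infinite ARL. Its ADD is finite by (1). The class $\mathcal Q$ is nonempty, since it contains the i.i.d. processes whose marginal is close enough to $\delta_1$ in total variation.

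For the block test, prescribe the underlying variables on $n+1$ consecutive blocks. On the first, take $\zeta\equiv0$. On the others, take $\zeta\equiv+1$ and $\zeta\equiv-1$ alternately, with $V=(1,\dots,r)$. This event has probability at least $c^{n+1}$ for some $c>0$. It produces $n$ increments equal to $r(f^*-\Delta)$, and so causes an alarm when $n=\lfloor b/(r(f^*-\Delta))\rfloor+1$.

Independent trials give

$$\mathrm{ARL}[T_0(b)]\le r(n+1)c^{-(n+1)}\le e^{C(b+1)}$$

for a constant $C$. Thus $\mathrm{ARL}\ge A$ forces $b=\Omega(\log A)$. Since $T_0(b)\ge b/\sup|f-\Delta|$ on every path, the delay is $\Omega(\log A)$. ∎
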